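Claude

*Autonomous unpublished manuscript*

UDC 519.85

# ON THE UNIFICATION OF PARTS WITH TWO PARAMETERS

**Abstract.** Parts come in $p\times q$ sizes, $p\le q$, and a part can replace any part that exceeds it in neither parameter. Demands are nonnegative, and each size has a nondecreasing concave cost, accessible through its values. We ask how many values are needed, in the worst case, to find an exactly optimal plan. For fixed $p$ the answer has order $q^2$ if $p=1$, $q^3$ if $p=2$, and $q^p$ if $p\ge3$; these orders are also attained in running time. For $p=q$ the answer is $2^{\Theta(q)}$. The lower bounds use no complexity hypothesis and hold for randomized algorithms.

**1.** In the problem of unification one decides how many parts of each type to manufacture, when costs are concave and some types can stand in for others. Zukhovitskii, Polyak and Primak ⁽¹⁾ treated $n$ types forming a chain. They showed that only $i+1$ values of the $i$-th cost function matter, and reduced the problem to finding a shortest path among $O(n^2)$ arcs. This case is closely related to lot sizing ⁽²⁾. If every cost is a fixed charge plus a linear term, it can be solved in $O(n\log n)$ operations ⁽³,⁴⁾.

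When a part has two parameters, such as length and cross-section, the types no longer form a chain. This is the two-dimensional assortment problem ⁽⁵⁾. A variant with a prescribed number of manufactured types is NP-hard ⁽⁶⁾. For the related problem of concave-cost flows in grids, polynomial algorithms for a fixed number of rows and NP-hardness results are given in ⁽⁷⁾. Results of this kind do not tell us how many values of the costs must be examined.

The network of ⁽¹⁾ extends readily to $p\times q$ sizes, but it then has $\binom{p+q}{p}$ nodes and, for fixed $p$, of order $q^{p+1}$ arcs. Here we find how much of this work can be avoided. For $p\le2$ only a constant factor can be saved. For fixed $p\ge3$ a factor of order $q$ can be saved, and no more. The case $p=1$ is elementary and is included for completeness. For $p\ge2$ we know of no earlier nontrivial lower bound on the number of values, and for $p\ge3$ of no earlier algorithm with this saving.

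**2.** Let $P$ be a partially ordered set of $n$ types, where $i\preceq j$ means that $j$ can replace $i$. Given demands $a_i\ge0$, the plans form the polytope

$$\Omega=\Big\{x:\ x_j=\sum_{i\preceq j}z_{ij},\quad \sum_{j\succeq i}z_{ij}=a_i,\quad z_{ij}\ge0\Big\}.$$

The problem is to find a plan attaining

$$\min_{x\in\Omega}\ \sum_{j\in P}f_j(x_j),\tag{1}$$

where each $f_j$ is concave and nondecreasing on $[0,\infty)$, with $f_j(0)=0$. An important special form is

$$f_j(x)=b_jx+c_j\quad(x>0),\qquad b_j,c_j\ge0.\tag{2}$$

We call $b_j$ the price and $c_j$ the fixed charge. An algorithm knows $P$ and the demands, and may request values $f_j(x)$ adaptively. An *operation* is such a request, an arithmetic operation or a comparison.

**Theorem 1.** *Let $p\ge2$ be fixed. If $P$ is given with a partition into $p$ chains, then problem* (1) *can be solved deterministically in $O(n^{\max(p,3)})$ operations.*

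Now let $P$ be the grid with $p$ rows and $q\ge p$ columns, ordered coordinatewise, and put $W=\binom{p+q}{p}$. Denote by $Q(p,q)$ the least $k$ for which some randomized algorithm, requesting at most $k$ values, solves every instance with probability at least $2/3$. Its other computations are unrestricted.

**Theorem 2.** (a) *For fixed $p$ and $q\to\infty$,*

$$Q(1,q)=\Theta(q^2),\qquad Q(2,q)=\Theta(q^3),\qquad Q(p,q)=\Theta(q^p)\quad(p\ge3).$$

(b) *There are absolute constants $\delta>0$ and $q_0$ such that $W^\delta\le Q(p,q)\le pqW$ for $q\ge q_0$. In particular, $Q(q,q)=2^{\Theta(q)}$.*

(c) *If $p\ge3$, not necessarily fixed, and $q/p\to\infty$, then $Q(p,q)=W^{1+o(1)}$.*

*The lower bounds hold even if all costs outside row $p$ have the form* (2) *and are disclosed to the algorithm.*

The upper bounds are proved in §§3–4 and the lower bounds in §§5–8.

**3.** By concavity, the minimum (1) is attained at a vertex of $\Omega$. A vertex is the unique minimizer of some linear form $\sum b_jx_j$. Such a form is minimized by taking the types in order of increasing $b_j$ and letting each serve all the unserved demand in $P_j=\{i:i\preceq j\}$. The served types always form a down-set, and we obtain the following extension of the reduction in ⁽¹⁾.

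**Lemma 1.** *Take the down-sets $I\subseteq P$ as nodes. For each $j\notin I$ draw an arc from $I$ to $I\cup P_j$ of length $f_j\big(\sum_{i\in P_j\setminus I}a_i\big)$. A shortest path from $\varnothing$ to $P$ gives an optimal plan.*

The grid has $W$ down-sets, so $Q(p,q)\le pqW$.

To improve on this network we use a standard fact about convex polygons. The function $f(\xi)+\zeta$ is concave if $f$ is. Its minimum over a vector sum $Z_1+\dots+Z_k$ of finite plane sets is therefore attained at a vertex of the convex hull of that sum. There are at most $\sum|Z_l|$ such vertices, and they are found by constructing the hulls of the $Z_l$ and merging their sides by direction. This gives

**Lemma 2.** *Let $k$ be bounded, let $f$ be concave on $[0,\infty)$, and let $Z_1,\dots,Z_k$ be finite sets of points $(\xi,\zeta)$ with $\xi\ge0$, each sorted by $\xi$. The minimum of $f(\xi)+\zeta$ over $Z_1+\dots+Z_k$ can be found in $O(\sum|Z_l|)$ operations.*

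**4.** We prove Theorem 1. Let $\alpha_\rho(k)$ be the total demand of the lowest $k$ types of chain $\rho$, and let $j_\rho$ be the number of types of this chain in $P_j$. A *state* $i=(i_1,\dots,i_p)$ records how many types of each chain have been served. It need not describe a down-set.

A *move* $(j,S)$ consists of a type and a nonempty set of chains. It is allowed in state $i$ if $i_\rho<j_\rho$ for all $\rho\in S$. It replaces these $i_\rho$ by $j_\rho$, and its length is $f_j(\xi)$, where

$$\xi=\sum_{\rho\in S}\big[\alpha_\rho(j_\rho)-\alpha_\rho(i_\rho)\big].$$

Every path of Lemma 1 is a sequence of moves. Conversely, a sequence of moves from the zero state to the full state gives a plan. A type may occur in several moves, but $f_j$ is subadditive, so the plan costs no more than the length of the sequence. It thus suffices to find a shortest sequence. The advantage of this formulation is that moves on disjoint sets of chains commute.

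Call a move *single* if $|S|=1$ and *joint* otherwise. For $k\le k'$, let $D_\rho(k,k')$ be the least length of a sequence of single moves taking coordinate $\rho$ from $k$ to $k'$. All these numbers are found in $O(n^3)$ operations.

For a joint move $(j,S)$ and a vector $y=(y_\rho)_{\rho\notin S}$, let $V(j,S,y)$ be the least length of a sequence that starts at zero, ends with this move, and leaves the other coordinates equal to $y$. If there is no such sequence, put $V=\infty$. We regard every sequence as beginning with a fictitious joint move on all chains, which leads to the zero state and has $V=0$.

Let $(j',S')$ be the joint move preceding $(j,S)$, and let $i$ be the state just before $(j,S)$. The intervening single moves on chains outside $S'$ can be made before $(j',S')$. Hence

$$V(j,S,y)=\min_{(j',S')}\Big\{U+\sum_{\rho\in S'\setminus S}D_\rho(j'_\rho,y_\rho)\Big\},\tag{3}$$

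$$U=\min_i\Big\{V\big(j',S',(i_\rho)_{\rho\notin S'}\big)+\sum_{\rho\in S\cap S'}D_\rho(j'_\rho,i_\rho)+f_j(\xi)\Big\}.\tag{4}$$

Here $i_\rho<j_\rho$ on $S$, $i_\rho=y_\rho$ outside $S$, and $i_\rho\ge j'_\rho$ on $S'$. Pairs $(j',S')$ admitting no such $i$ are omitted. The values of $V$ on the right refer to smaller states, so the recursion terminates. We store each $V$ and $U$ once it is computed.

There are $O(n^{p-1})$ values $V$, so the minimizations (3) take $O(n^p)$ operations in all. To count the work in (4), fix $S$ and $S'$, and put $k=|S\setminus S'|$.

Suppose $k\ge1$. The number $U$ depends only on $j$, $j'$ and the coordinates of $y$ outside $S\cup S'$, of which there are at most $p-2-k$. So there are $O(n^{p-k})$ numbers $U$. Each is found by Lemma 2 in $O(n^k)$ operations. Indeed, the coordinates in $S\setminus S'$ together give one set of $O(n^k)$ points with ordinates $V$, and each coordinate in $S\cap S'$ gives a set of $O(n)$ points with ordinates $D_\rho$. The abscissas are the contributions to $\xi$, and points with infinite ordinate are dropped. The order of the abscissas does not depend on $j,j',y$, so it suffices to sort once. The total is $O(n^p)$.

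Suppose $k=0$. Then the term $V$ can be taken outside the minimum (4), and what remains does not depend on $y$. There are only $O(n^2)$ minimizations, each taking $O(n)$ operations by Lemma 2. The total is $O(n^3)$.

Finally, let $n_\rho$ be the size of chain $\rho$. By the same commutation, the optimum is the least of the $O(n)$ numbers

$$V\big(j,S,(n_\rho)_{\rho\notin S}\big)+\sum_{\rho\in S}D_\rho(j_\rho,n_\rho).$$

The plan is recovered from the stored minimizers. Theorem 1 is proved.

**5.** We turn to lower bounds on the grid. They rest on the familiar connection between concave minimization and the breakpoints of a parametric problem; compare ⁽⁸⁾.

Call the last $m$ types of row $p$ *special* and all other types *ordinary*. An *example* consists of costs (2) for the ordinary types and of demands with two properties: the first special type has demand 1, and every other type with positive demand lies below it. Thus every plan uses a special type, and any special type can serve any demand.

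For a plan $x$, let $Y$ be the total cost of the ordinary types and $X$ the total output of the special types. Put $\mu(\lambda)=\min_\Omega(Y+\lambda X)$ for $\lambda>0$. Then

$$\mu(\lambda)=\min_J\Big\{\sum_{j\in J}c_j+\sum_i a_i\min\big(\{\lambda\}\cup\{b_j:j\in J,\ j\succeq i\}\big)\Big\},\tag{5}$$

where $J$ runs over the sets of ordinary types. The function $\mu$ is nonnegative, concave and piecewise linear.

Choose $\lambda_1,\dots,\lambda_R$ in the interiors of $R$ pieces with distinct slopes $X_1,\dots,X_R$. Every plan minimizing $Y+\lambda_rX$ has $X=X_r$, since its line lies above $\mu$ and touches it at $\lambda_r$. Put

$$M=1+2\max_r\mu(\lambda_r),\qquad \ell_r(X)=M+\lambda_rX-\mu(\lambda_r),\qquad g=\min_r\ell_r .$$

For $r'\ne r$, concavity of $\mu$ gives

$$\ell_{r'}(X_r)-\ell_r(X_r)=\mu(\lambda_r)+(\lambda_{r'}-\lambda_r)X_r-\mu(\lambda_{r'})>0.$$

So each line $\ell_r$ is strictly the lowest somewhere. No three of them are concurrent, for the one of middle slope would then be strictly the lowest nowhere. Hence there is $\varepsilon\in(0,1)$ such that, at every $X$, the inequality $\ell_r(X)\le g(X)+\varepsilon$ holds for at most two indices $r$.

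In the *basic instance* every special type has cost $g$ at positive outputs. *Instance $(s,r)$* differs from it only in that the special type $s$ has cost $\min(g,\ell_r-\varepsilon)$ at positive outputs. With the value 0 at 0, these functions are concave and nondecreasing.

In instance $(s,r)$ we achieve cost at most $M-\varepsilon$ by minimizing $Y+\lambda_rX$ and assigning all the special output to $s$. A plan using two or more special types costs at least $2(M-\max_{r'}\mu(\lambda_{r'}))-\varepsilon>M$. Moreover, $Y+\ell_{r'}(X)\ge M$ for every plan and every $r'$, with equality only if $X=X_{r'}$. Consequently every optimal plan uses $s$ as its only special type and has $x_s=X_r$. No plan is optimal for two of these $mR$ instances.

Run a deterministic algorithm with at most $k$ requests on the basic instance. Each request would receive a different answer in at most two instances $(s,r)$. On the instances where no answer differs, the algorithm returns one and the same plan. It therefore solves at most $2k+1$ of the $mR$ instances. Averaging over the random choices of a randomized algorithm gives $2k+1\ge\frac23mR$. We have proved

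**Lemma 3.** *If, for some example with $m$ special types, $\mu$ has at least $R$ linear pieces, then $Q(p,q)\ge mR/3-1/2$.*

**6.** To obtain many pieces, we use the rows of the grid as registers holding integers.

A *scheme* with $p$ rows consists of $T$ rounds. A round is a collection of disjoint *blocks*, each consisting of one row or of two adjacent rows. The first and last rounds each cover all the rows. For every row $\rho$, each block containing $\rho$ is joined by a *link* to the next block containing $\rho$, if there is one.

Each block $u$ carries a variable $v_u\in\{-N,\dots,N\}$. The scheme also specifies two forms,

$$E(v)=\sum_u\eta_uv_u^2+\sum_{e=(u,u')}\kappa_ev_uv_{u'},\qquad L(v)=\sum_{\rho=1}^p\gamma_\rho v_{u(\rho)}.$$

Here $e$ runs over the links, $u(\rho)$ is the last block containing $\rho$, the numbers $\eta_u,\kappa_e$ are arbitrary, and $\gamma_\rho\ge0$. The *pieces* of the scheme are the linear pieces of

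$$\varphi(\theta)=\min_v\big(E(v)-\theta L(v)\big).$$

We construct an example whose function $\mu$ reproduces all these pieces.

*Preparation.* Insert an empty round between every two consecutive rounds. Whenever a link $(u,u')$ in row $\rho$ skips a round, add the block $u''=\{\rho\}$ to that round. Replace the term $\kappa v_uv_{u'}$ of the link by

$$A(v_{u''}-\sigma v_u)^2+|\kappa|\,v_{u''}v_{u'},$$

where $\sigma=\pm1$, $\sigma\kappa=|\kappa|$ and $A>2N^2|\kappa|$. Minimizing over $v_{u''}$ restores the old term, so $\varphi$ is unchanged.

Repeat this until every round covers all the rows. There are now fewer than $2T$ rounds. The links entering an old block have nonnegative coefficients, and only one link enters a new block. We may therefore write $\kappa_e=-\sigma_{u'}\gamma_e$ for $e=(u,u')$, where $\gamma_e\ge0$ and the sign $\sigma_{u'}=\pm1$ depends only on $u'$. In the first round put $\sigma_u=1$.

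*Demands.* Starting from the first column, cut the grid into zones of $2N+1$ columns, and label the positions in each zone $-N,\dots,N$. To a block $u$ of round $t$ with highest row $\tau$, assign the zone numbered

$$z(u)=2t-\tau+p-1.$$

Then $1\le z(u)\le4T+p$. The zone number strictly increases along each link, since $t$ increases by 1 and $\tau$ by at most 1. We suppose that the special types lie beyond these zones.

The *types of $u$* are the cells $j(u,v)$ in row $\tau$ and zone $z(u)$, at positions $v=-N,\dots,N$. Give the cell $j(u,-N)$ a demand $H$, to be chosen later.

For each $\rho\in u$, the cells of row $\rho$ at positions $-N+1,\dots,N$ of zone $z(u)$ form the *strip* $(u,\rho)$. Give each of them the demand $\gamma_e$, where $e$ is the link leaving $u$ in row $\rho$; in the last round use $\gamma_\rho$ instead. Different strips are disjoint. All remaining ordinary types have demand zero.

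Number the blocks $\nu(u)=1,2,\dots$ by rounds, and within a round by increasing rows. For a link $(u,u')$ in row $\rho$ we have:

(i) The type $j(u,v)$ can serve exactly the first $N+v$ cells of the strip $(u,\rho)$.

(ii) Every type of $u'$ can serve the whole strip.

(iii) No type of a block other than $u$ that precedes $u'$ can serve a cell in row $\rho$ of zone $z(u)$.

The first two statements follow from the placement. For the third, let $u$ have round $t$ and highest row $\tau$. A block of round $t^*$ with highest row $\tau^*$ can serve such a cell only if $\tau^*\ge\rho$ and $2t^*-\tau^*\ge2t-\tau$. If $t^*<t$, the second inequality gives $\tau^*\le\tau-2<\rho$. If $t^*=t$, then $\rho\le\tau^*\le\tau$, and the block is $u$. If $t^*=t+1$ and the block precedes $u'$, then $\tau^*<\rho$. This proves (iii). When $u$ is in the last round, the same argument excludes every block other than $u$.

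*Costs.* Put $\beta_u=(2N+1)\nu(u)$, and give $j(u,v)$ the price and fixed charge

$$b(u,v)=\beta_u+\sigma_uv,\qquad c(u,v)=H/2+(N-\sigma_uv)H+\psi_u(v).$$

The functions $\psi_u$ are specified below and do not depend on $H$. The prices of $u$ are at most $\beta_u+N$, and those of all later blocks are at least $\beta_u+N+1$.

Choose $\theta_0>0$ so that all breakpoints of $\varphi$ lie in $(-\theta_0,\theta_0)$, and put $\Lambda=\max_u\beta_u+N+1+\theta_0$. We evaluate (5) at $\lambda=\Lambda+\theta$, where $|\theta|\le\theta_0$. Ordinary types belonging to no block receive the price $\Lambda+\theta_0$ and fixed charge zero, so they may be left out of $J$.

Split the expression in braces in (5) as $\sum_u\Gamma_u+\Delta$. Here $\Gamma_u$ consists of the payment for the demand $H$ of $u$ and of the fixed charges of the types of $u$ in $J$, without their terms $\psi_u$. The remainder $\Delta$ is bounded in absolute value by a constant $\Delta_0$ independent of $H$, $J$ and $\theta$.

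By (iii), no earlier block can serve the demand $H$ of $u$. Hence, if $J$ contains exactly one type of $u$,

$$\Gamma_u=H/2+(\beta_u+N)H.$$

If $J$ contains several, $\Gamma_u$ is larger by at least $H/2$. If it contains none, then $\Gamma_u\ge(\beta_u+N+1)H$, which is again larger by at least $H/2$. Take $H>4\Delta_0$, and large enough that all $c(u,v)$ are positive. Then every minimizing $J$ contains exactly one type $j(u,v_u)$ of each block.

For any $J$ with one type of each block, (i)–(iii) show that the payment for the strip of a link $e=(u,u')$ is

$$\gamma_e\big[(N+v_u)\,b(u,v_u)+(N-v_u)\,b(u',v_{u'})\big].$$

This equals $\kappa_ev_uv_{u'}$ plus terms that each involve at most one variable. For a strip of the last round the payment is

$$\gamma_\rho\big[(N+v_u)\,b(u,v_u)+(N-v_u)\Lambda\big]+\theta\gamma_\rho(N-v_u).$$

Define $\psi_u(v_u)$ as $\eta_uv_u^2$ minus all the terms of these payments that involve $v_u$ alone and do not contain $\theta$. This definition does not involve $H$. Adding the payment $\lambda$ for the special demand, we obtain

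$$\mu(\Lambda+\theta)=\text{const}+\theta\Big(1+N\sum_\rho\gamma_\rho\Big)+\varphi(\theta),\qquad|\theta|\le\theta_0 .$$

This proves

**Lemma 4.** *Suppose that a scheme with $p$ rows, $T$ rounds and variables in $\{-N,\dots,N\}$ has at least $R$ pieces. If $q\ge(4T+p)(2N+1)+m$, then the $p\times q$ grid carries an example with $m$ special types for which $\mu$ has at least $R$ pieces.*

**7.** Parametric problems with very many breakpoints go back to Carstensen ⁽⁹⁾, and quadratic penalties were used to make such examples planar in ⁽¹⁰⁾. Here we need a construction in which almost every row carries an independent digit. Our scheme evaluates the square of $\sum_kB^{k-1}d_k$, for an integer $B\ge2$. Only neighboring rows can interact, so the digits must pass through one another.

Let $1\le h\le(p-1)/2$, $K=p-h$ and $N=2B-2$. At any time $K$ rows hold digits, as the variables of their latest blocks, and the other $h$ rows are *free*. The first round consists of one-row blocks, and its variables in the occupied rows are $d_1,\dots,d_K$. We use two operations, each with a penalty.

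A *shift* takes one round. It puts a block with variable $v$ on a free row and an adjacent row holding $x$, with penalty $(v-x)^2$. The two rows then trade roles.

An *exchange* takes five rounds. It acts on digits $x,y$ separated by one free row, using the two-row blocks of Fig. 1. It is an integer version of the classical crossing of two wires by three additions.

| Row | Before | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\rho+1$ | $y$ | | $v_2$ | | $v_4$ | |
| $\rho$ | free | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ |
| $\rho-1$ | $x$ | $v_1$ | | $v_3$ | | $v_5$ |

*Fig. 1*

Its penalty is

$$(v_1-x)^2+(v_2-y)^2+\sum_{k=1}^3(v_k+v_{k+1}+v_{k+2})^2 .$$

Every product of distinct variables here belongs to a link. The penalty vanishes exactly when $(v_1,\dots,v_5)=(x,y,-x-y,x,y)$. In that case the digits have changed places, and their product is available as $v_1v_2$.

Number the $K-1$ gaps between consecutive digits. We carry out $K$ stages, exchanging across all odd gaps at odd stages and across all even gaps at even stages. Each digit travels one place per stage, waits one stage at an end, and turns back. After $K$ stages the order is reversed, so every two digits have been exchanged.

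To realize a stage, divide the gaps into $h$ nonempty runs of at most $\lceil(K-1)/h\rceil\le2p/h$ consecutive gaps, and give each run one free row. The free row travels by shifts from one end of its run to the other, making the required exchanges on the way. At the next stage it travels back.

All runs work simultaneously, alternating five rounds for exchanges with one round for shifts. Simultaneous exchanges use disjoint rows because their gaps have the same parity. Simultaneous shifts do so because they move digits interior to different runs. A stage thus takes at most $12p/h$ rounds. We finish with a round of one-row blocks that copy the digits, with penalties $(v-x)^2$. Altogether $T\le2+12p^2/h$.

Let $\Pi$ be the sum of all the penalties; it is a nonnegative integer. For each $k<l$ select an exchange of the $k$-th and $l$-th digits, and denote its product $v_1v_2$ by $w_{kl}$. Put

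$$E=A\,\Pi+\sum_kB^{2k-2}d_k^2+2\sum_{k<l}B^{k+l-2}w_{kl}.$$

Let $\gamma_\rho=B^{k-1}$ if row $\rho$ finally holds the $k$-th digit, and $\gamma_\rho=0$ if it is free.

When $\Pi=0$ we have $L=\sum_kB^{k-1}d_k$ and $E=L^2$. Since $N=2B-2$, every choice of digits in $\{0,\dots,B-1\}$ extends to an assignment with $\Pi=0$. On such assignments $L$ therefore takes every value $r=0,\dots,B^K-1$.

Choose $A$ so large that, for $-1\le\theta\le2B^K$, every minimizer of $E-\theta L$ has $\Pi=0$. For $|\theta-2r|<1$, the integer minimizing $L^2-\theta L$ is $r$. Thus $\varphi(\theta)=r^2-\theta r$ on each of these $B^K$ intervals, and we have

**Lemma 5.** *For integers $1\le h\le(p-1)/2$ and $B\ge2$, there is a scheme with $p$ rows, $T\le2+12p^2/h$ and $N=2B-2$ that has at least $B^{p-h}$ pieces.*

**Remark.** For $p\le2$ no row need remain free. For $p=1$ take one block, with $E=v^2$ and $L=v$. For $p=2$ take a two-row block with variable $v$, followed by a round of two one-row blocks with variables $d_1,d_2$, and put

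$$E=A(d_1-v)^2+(v+Bd_2)^2,\qquad L=d_1+Bd_2 .$$

With $N=B$, the same argument gives at least $B^p$ pieces in both cases.

**8.** We can now prove Theorem 2. Take $m=\lceil q/2\rceil$. For the scheme of Lemma 5,

$$4T+p\le48p^2/h+8+p\le50p^2/h,\qquad 2N+1<4B,$$

so its zones occupy at most $200Bp^2/h$ columns. Lemmas 3–5 give

$$Q(p,q)\ge\frac q6\,B^{\,p-h}-\frac12,\qquad B=\Big\lfloor\frac{hq}{400p^2}\Big\rfloor,\tag{6}$$

whenever $1\le h\le(p-1)/2$ and $B\ge2$.

(a) For fixed $p\ge3$, take $h=1$ in (6) to get $Q=\Omega(q^p)$. For $p\le2$, apply Lemmas 3 and 4 to the schemes of the Remark, with $B$ a small constant multiple of $q$, to get $Q=\Omega(q^{p+1})$. Lemma 1 and Theorem 1 give the matching upper bounds.

(b) The upper bound was proved in §3. For the lower bound, note that $Q(p,q)\ge Q(p',q)$ for $p'\le p$, since rows of zero demand can be added at the bottom.

If $p$ exceeds a suitable absolute constant $p_0$, choose an odd $p'=2h+1\ge3$ between $p/4800$ and $p/2400$, and apply (6) with $p'$ rows. Since $h\ge p'/3$, we have $B\ge\lfloor2q/p\rfloor\ge\max(2,q/p)$. Hence

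$$Q(p,q)\ge B^{p/9600},\qquad W\le(2eq/p)^p\le B^{4p}.$$

If $p\le p_0$, it suffices to use $Q(p,q)\ge Q(1,q)=\Omega(q^2)$ and $W\le(q+1)^{p_0}$.

(c) Put $\omega=q/p$. From $\omega^p\le W\le(2e\omega)^p$ we get $\log W\sim p\log\omega$. Passing to subsequences, we may assume that $p$ is constant or tends to infinity. The first case is covered by (a).

In the second case take $h=\lceil p/\log\omega\rceil=o(p)$. Then $B\ge\lfloor\omega/(400\log\omega)\rfloor$, and (6) gives $\log Q\ge(1-o(1))\,p\log\omega$. The reverse estimate follows from $Q\le pqW$, because $\log(pq)=o(p\log\omega)$.

In all these examples the special types lie in row $p$, and the other costs have the form (2) and are the same in every instance. Theorem 2 is proved.

**Remark.** Taking $m=1$ loses only a factor of order $q$ in (6). Thus $2^{\Omega(q)}$ values are needed on the square grid even when the cost of the largest part is the only unknown function. The constant in this exponent is not determined here, and the lower bounds say nothing about approximate solutions.
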